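# The $\ell_p$ Distance to Solubility Sets of Separable Max-Min Equations: the Optimal Exponential Base under SETH

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines how the time needed to solve an insoluble max-separable system approximately depends on the required accuracy, when the error is a sum of $p$-th powers. Tharwat and Zimmermann [18] asked for the attainable right-hand side nearest to a given vector, and gave a direct method for the Chebyshev distance. The fuzzy case goes back to [4], [17]. We treat least absolute deviations, least squares and every other fixed integer $p\ge1$, for rational piecewise linear data.

With $n$ unknowns, we find a solution whose error is at most $1+\varepsilon$ times the minimum in time $(1+1/\varepsilon)^{n+o(n)}$ times a polynomial in the input length. Our main result is that, under the Strong Exponential Time Hypothesis (SETH), **the base $1+1/\varepsilon$ is optimal for every fixed $\varepsilon>0$**. No gap hypothesis or PCP theorem is used. The hard systems have exponentially many equations, with an arbitrarily small exponent. We make no claim about systems with polynomially many equations.

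For max-plus systems, Hook [10] gives an exponential enumeration and local methods for least squares, and Li [15] gives a mixed integer program for $p=1$. The Boolean case is closely related to Red-Blue Set Cover; see [2] for its polynomial-time approximability. SETH is known to exclude bases below 2 for exact Hitting Set [5], and to give sharp exponents for approximate covering when the parameter is the size of the solution [13].

The closest work is by Esmer, Kulik, Marx, Neuen and Sharma [6], [7]. They found the base of approximate exhaustive search for subset problems and proved it optimal when feasibility is given by an oracle. As a by-product, we prove that under SETH their base is optimal, at every ratio, for explicitly given Hitting Set instances.

Our reduction uses several ideas from coding theory:

- superposition coding with successive decoding [3];
- the spreading of errors by expanders [1];
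- the identification of the columns of an array from a few rows [8], [9], [16];
- multiplicity codes [14].

The number $\ln(1+1/\varepsilon)$ is the capacity of the additive exponential noise channel [19], and this suggested Lemma 4.1.

## 2 Notations and Formulation of the Results

Let $S=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$. We consider the system

$$R_i(x)\equiv\max_{j\in N}\bigl(a_{ij}\wedge r_{ij}(x_j)\bigr)=\hat b_i\quad(i\in S),\qquad h\le x\le H. \tag{1}$$

Here $\wedge$ denotes the minimum. The functions $r_{ij}$ are continuous, strictly increasing and piecewise linear, and their pieces are listed in the input. All data are rational, and $L$ is their total binary length. The *fuzzy case* is $r_{ij}(x_j)=x_j$.

For a fixed integer $p\ge1$, our problem is

$$\Phi(x)\equiv\sum_{i\in S}|R_i(x)-\hat b_i|^p\to\min\quad\text{subject to}\quad h\le x\le H. \tag{2}$$

Its value $\Phi^{opt}$ is the $p$-th power of the $\ell_p$ distance from $\hat b$ to the attainable set $\{R(x):h\le x\le H\}$. A point of the box with $\Phi(x)\le(1+\varepsilon)\Phi^{opt}$ is called an *$\varepsilon$-solution*. Throughout, $\varepsilon>0$ is a fixed rational number, not necessarily small. For a nonnegative vector, $|y|$ is the sum of its coordinates, and $\mathbb N=\{0,1,\dots\}$.

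SETH [12] says that for every $\delta>0$ there is a $k$ such that $k$-SAT with $M$ variables cannot be decided in time $O(2^{(1-\delta)M})$.

**Theorem 2.1** *An $\varepsilon$-solution can be found with probability at least $2/3$ in time $(1+1/\varepsilon)^nL^{O(1)}$, and deterministically in time $(1+1/\varepsilon)^n2^{O(\sqrt n\log n)}L^{O(1)}$.*

**Theorem 2.2** *Assume SETH and let $\beta<1+1/\varepsilon$. No algorithm finds an $\varepsilon$-solution in time $\beta^nL^{O(1)}$. This holds even if every $r_{ij}(x_j)$ equals $x_j$ plus a constant.*

Thus the optimal base for least squares is 2 if twice the minimal squared error is accepted, and 11 if an excess of ten per cent is accepted.

**Theorem 2.3**

*(a) In the fuzzy case an $\varepsilon$-solution can be found in time $2^nL^{O(1)}$.*

*(b) Assume SETH and let*

$$\beta<1+\frac{\varepsilon^\varepsilon}{(1+\varepsilon)^{1+\varepsilon}}. \tag{3}$$

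*No algorithm finds an $\varepsilon$-solution in time $\beta^nL^{O(1)}$ in the fuzzy case, even with all data in $\{0,1\}$. Nor can Hitting Set on $n$ elements, with input length $L$, be approximated within the factor $1+\varepsilon$ in this time.*

The right-hand side of (3) is the base of [6], [7], so the statement on Hitting Set is sharp. It tends to 2 as $\varepsilon\to0$. Hence, under SETH, no smaller base in (a) works for all $\varepsilon$. We do not determine the optimal base of the fuzzy case for an individual $\varepsilon$.

Both lower bounds extend to randomized algorithms if SETH is assumed for such algorithms. They are proved in Sections 4 and 5. The upper bounds are proved in Sections 3 and 6.

## 3 Properties of $\Phi(x)$

Put $\phi_{ij}(x_j)=\bigl((a_{ij}\wedge r_{ij}(x_j)-\hat b_i)^+\bigr)^p$. Then $\Phi=F+G$, where

$$F(x)=\sum_i\max_j\phi_{ij}(x_j),\qquad G(x)=\sum_i\bigl((\hat b_i-R_i(x))^+\bigr)^p .$$

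The function $F$ is nondecreasing and $G$ is nonincreasing. Write $x^{[j]}=(x_1,\dots,x_j,h_{j+1},\dots,h_n)$ and

$$d_j(x)=F(x^{[j]})-F(x^{[j-1]})=\sum_i\Bigl(\phi_{ij}(x_j)-\max_l\phi_{il}(x^{[j-1]}_l)\Bigr)^+ . \tag{4}$$

Fix finite grids $X_j\subset[h_j,H_j]$ containing $h_j$. For a vector of budgets $u\ge0$, define $y=y(u)$ successively: $y_j$ is the largest point of $X_j$ for which $d_j(y)\le u_j$. It exists because $d_j(y)=0$ when $y_j=h_j$.

**Theorem 3.1** *If $x$ is a grid point and $u\ge d(x)$, then $y(u)\ge x$ and*

$$\Phi(y(u))\le\Phi(x)+|u|-|d(x)|.$$

Proof: By (4), $d_j$ is nonincreasing in the first $j-1$ coordinates. Suppose $y_l\ge x_l$ for all $l<j$. The choice $y_j=x_j$ then gives $d_j(y)\le d_j(x)\le u_j$, so $y_j\ge x_j$. By induction $y\ge x$, and therefore $G(y)\le G(x)$. Finally, $F(y)\le F(h)+|u|$ and $F(x)=F(h)+|d(x)|$. □

**Lemma 3.1** *Let $B\in\mathbb N$ and $\varepsilon'>0$. Choose $Z$ uniformly from $\{0,\dots,B\}$, and then $q$ uniformly among the vectors of $\mathbb N^r$ with $|q|=Z+\lceil\varepsilon'Z\rceil$. For every $\kappa\in\mathbb N^r$ with $|\kappa|\le B$, the relations*

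$$q\ge\kappa,\qquad |q|\le(1+\varepsilon')|\kappa|+1 \tag{5}$$

*hold with probability at least $(B+1)^{-1}(1+1/\varepsilon')^{-r}$.*

Proof: Given $Z=|\kappa|$, the probability of $q\ge\kappa$ is

$$\binom{|q|-Z+r-1}{r-1}\Big/\binom{|q|+r-1}{r-1}=\prod_{i=1}^{r-1}\frac{|q|-Z+i}{|q|+i}.$$

Each factor is at least $\varepsilon'/(1+\varepsilon')$. □

## 4 Properties of Layer Systems and Codes

For the lower bound we encode a truth assignment as a nonnegative vector $x$. Every $y\ge x$ with $|y|\le\alpha|x|$ must nearly determine the assignment, and this must be verifiable on small sets of coordinates. Encoding separate blocks independently fails, because the excess of $y$ may be concentrated on some of the blocks. We therefore build $x$ from many thin layers, each with its own partition into blocks.

Let $\alpha,\beta>1$. A *layer system* has a state space $X=\mathbb N^\lambda$ or $X=\{0,1\}^\lambda$. For each $t=1,\dots,D$ it has a positive integer $c_t$, real numbers $\sigma_t,g_t$, and a random map $T_t:X\to X$ drawn from a finite set. Put

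$$C_t=c_1+\dots+c_t,\qquad C=C_D,\qquad \mathrm{ex}_t(x,y)=(|y|-\alpha C)+(C_{t-1}-|x|).$$

We require the following.

**(A)** Every realization of $T_t$ is order-preserving and satisfies $T_t(x)\ge x$. If $|x|\le C_{t-1}$, then $|T_t(x)|=|x|+c_t$.

**(B)** If $|x|\le C_{t-1}$, then $\Pr[T_t(x)\le y]\le\exp(-\sigma_t+g_t\,\mathrm{ex}_t(x,y))$ for all $y\in X$.

**(C)** $\sum_t\sigma_t\ge\lambda\ln\beta$.

The pair $(\alpha,\beta)$ is *admissible* if there is a constant $\Lambda\ge1$ such that, for arbitrarily large $D$, some layer system satisfies

$$\lambda\le\Lambda D,\qquad c_t\le\Lambda C/D,\qquad 1/\Lambda\le\sigma_t\le\Lambda,\qquad 0\le g_t\le\Lambda/C. \tag{6}$$

**Lemma 4.1** *If $1<\beta<\alpha/(\alpha-1)$, then $(\alpha,\beta)$ is admissible with $X=\mathbb N^\lambda$.*

Proof: By Stirling's formula we can fix an integer $\nu\ge2$ such that $\sigma=\ln(\nu^\nu/\nu!)$ satisfies $\frac\sigma\nu\ln\frac\alpha{\alpha-1}>\ln\beta$. For large $\lambda$, let $D$ be the largest integer with $(1-\nu/\lambda)^D\ge1-1/\alpha$. Then $D/\lambda\to\frac1\nu\ln\frac\alpha{\alpha-1}$, so (C) holds with $\sigma_t=\sigma$.

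Define the integers

$$U=\nu!\,\lambda^D,\qquad u_t=U(1-\nu/\lambda)^{t-1},\qquad v_{t,i}=u_t\Bigl(\frac1i+\dots+\frac1\nu\Bigr).$$

The map $T_t$ adds $v_{t,i}$ to a uniformly random coordinate, independently for $i=1,\dots,\nu$. Then (A) holds with $c_t=\nu u_t$. Moreover, $C_{t-1}=\lambda(U-u_t)$ and $\alpha C\le\lambda U$.

For (B) we may assume $x\le y$. Let $P_i$ be the fraction of coordinates at which $y-x$ is at least $v_{t,i}$. For any $v\ge0$, the sum of $u_t/i$ over the indices with $v_{t,i}\le v$ is at most $v$. Hence $\sum_iu_tP_i/i\le(|y|-|x|)/\lambda$. The inequality of arithmetic and geometric means gives

$$\Pr[T_t(x)\le y]\le\prod_iP_i\le\frac{\nu!}{\nu^\nu}\Bigl(\frac{|y|-|x|}{\lambda u_t}\Bigr)^\nu\le e^{-\sigma}\Bigl(1+\frac{\mathrm{ex}_t(x,y)}{\lambda u_t}\Bigr)^\nu .$$

So (B) holds with $g_t=\nu/(\lambda u_t)$. The bounds (6) follow from the limit of $D/\lambda$, from $(1-1/\alpha)U\le u_t\le U$, and from $C/(\lambda U)\to1/\alpha$. □

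**Lemma 4.2** *Let $q=(\alpha-1)^{\alpha-1}/\alpha^\alpha$. If $1<\beta<1+q$, then $(\alpha,\beta)$ is admissible with $X=\{0,1\}^\lambda$.*

Proof: Put $\rho=q/(1+q)<1/\alpha$ and $D=\lfloor\rho\lambda\rfloor$. The map $T_t$ is given by a uniformly random ordering of the coordinates. It changes the first zero of $x$ in this ordering, if there is one, to 1.

If $x\le x'$, the first zero of $x$ is either a 1 of $x'$ or the first zero of $x'$. So $T_t$ is order-preserving, and (A) holds with $c_t=1$. For $x\le y$ and $|x|\le t-1$,

$$\Pr[T_t(x)\le y]=\frac{|y|-|x|}{\lambda-|x|}\le\frac{\alpha D-t+1}{\lambda-t+1}\Bigl(1+\frac{\mathrm{ex}_t(x,y)}{\alpha D-t+1}\Bigr).$$

This gives (B) and (6) with $\sigma_t=\ln\frac{\lambda-t+1}{\alpha D-t+1}$ and $g_t=1/(\alpha D-t+1)$. Condition (C) holds for large $\lambda$ because

$$\frac1\lambda\sum_t\sigma_t\to\int_0^\rho\ln\frac{1-u}{\alpha\rho-u}\,du=\rho\ln\frac q\rho-(1-\rho)\ln(1-\rho)=\ln(1+q).\quad□$$

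The next lemma is an erasure version of the multiplicity codes of [14]. We include its proof.

**Lemma 4.3** *For every $\gamma>0$ there is $\eta>0$ such that, for all large $M$, one can compute in polynomial time a linear map $E:\mathbb F_2^M\to\mathbb F_2^{M'}$ with $M'\le(1+\gamma)M$ and the following property. For any set of at most $\eta M$ erased positions and any $i$, there is a set $I_i$ of $O(\sqrt M\log M)$ unerased positions with $w_i=\sum_{j\in I_i}E(w)_j$ for all $w$.*

Proof: Fix a small $\delta>0$ and an integer $r\ge1/\delta$, and let $q$ be a large power of 2. Consider the polynomials $f\in\mathbb F_q[X,Y]$ of degree less than $\lfloor(1-\delta)rq\rfloor$. The *symbol* of $f$ at $a\in\mathbb F_q^2$ consists of its $\binom{r+1}2$ Taylor coefficients of order less than $r$ at $a$.

If the symbols vanish at $(1-\delta)q$ or more points of a line, then counting zeros with multiplicity shows that the equation of the line divides $f$. There are more lines than the degree of $f$, so the symbols determine $f$. The rate of this code is at least $(1-\delta)^3-o(1)$.

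Erase at most $\delta q^2/8$ symbols and fix a point $a$. At most $q/4$ lines through $a$ contain more than $\delta q/2$ erased points other than $a$. Choose $r$ of the remaining lines through $a$. If all unerased symbols on them vanish, then $f$ is divisible by the product of their equations, so its symbol at $a$ vanishes. By linearity, the symbol at $a$ is a linear function of at most $rq$ unerased symbols.

Encode each symbol by a binary linear code of rate at least $1-\delta$ and relative distance at least a constant $\delta'>0$. Its length is $O(\log q)$, so Varshamov's greedy construction takes polynomial time. Treat a symbol as erased if at least a fraction $\delta'$ of its bits is erased. After the erasure of at most a fraction $\delta\delta'/8$ of all bits, every bit is a sum of $O(q\log q)$ unerased bits. Make the code systematic by Gaussian elimination.

The ratio of the dimensions for consecutive $q$ tends to 4. So we can choose a dimension between $\delta M/5$ and $\delta M$. Cut $w$ into pieces of this length, pad the last one with zeros, and encode each piece. The total length is at most $(1+\delta)(1-\delta)^{-5}M$, which is at most $(1+\gamma)M$ for small $\delta$. We may take $\eta=\delta^2\delta'/40$. □

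**Lemma 4.4** *Let $\Sigma=\{0,1\}^l$, $\gamma l\ge1$ and $Q=2^l+3$. For every $r\ge1$ there is a colouring of $\Sigma^r$ by strings of at most $4\gamma lr$ bits such that every product set $\Sigma_1\times\dots\times\Sigma_r\subseteq\Sigma^r$ of size at most $2^{2\gamma lr}$ contains at most $Q$ words of each colour. For fixed $l$ and $\gamma$, it can be computed in time $2^{O(r)}$.*

Proof: Choose independent random colours of $\lceil3\gamma lr\rceil$ bits. Count the pairs consisting of such a product set and a monochromatic subset of it of size $Q+1$. Their expected number is at most

$$2^{2^lr}\,2^{2\gamma lr(Q+1)}\,2^{-3\gamma lrQ}<1.$$

The expectation is a sum of $2^{O(r)}$ terms, so the method of conditional expectations finds a colouring without such pairs. □

## 5 Reduction from Satisfiability

A *covering problem* has unknowns $y\in\{0,\dots,K\}^n$ and a list of constraints of the form

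$$\bigvee_{j\in I}\,(y_j\ge\tau_j),\qquad \emptyset\ne I\subseteq N,\quad \tau_j\in\{1,\dots,K\}. \tag{7}$$

The cost of $y$ is $|y|$. For $K=1$ this is Hitting Set.

**Theorem 5.1** *Let $(\alpha,\beta)$ be admissible and let $0<\gamma<1/10$. There is a constant $K$, equal to 1 for Boolean layer systems, with the following property. For every fixed $k$, a $k$-CNF formula with $M$ variables, $M$ large, can be transformed into a number $W$ and at most $2^{10\gamma M}$ covering problems. Each has $n\le(1+3\gamma)M/\log_2\beta$ unknowns and is constructed deterministically in time $2^{\gamma M}$. Moreover:*

1. *If the formula is satisfiable, one of the problems has a solution of cost $W$.*
2. *If one of the problems has a solution of cost at most $\alpha W$, the formula is satisfiable.*

Proof: Take $\eta$ from Lemma 4.3 and put $\zeta=\gamma/(2\Lambda^2)$. Fix a layer system whose $D$ is sufficiently large in terms of $\alpha,\Lambda,\gamma,\eta$. Put $K=C$, or $K=1$ in the Boolean case. None of the constants chosen below depends on $k$ or $M$.

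**Cells and blocks.** Powers of the Margulis–Gabber–Galil graphs [11, Section 8] give the following. For arbitrarily large constants $\Delta$, on every vertex set $V$ of square cardinality, one can construct in polynomial time a $\Delta$-regular multigraph whose transition matrix differs from the averaging projection by at most $e^{-2\sqrt D}/(D2^D)$ in operator norm.

A *cell* is a walk $\omega=(v_1,\dots,v_D)$ in this graph, counted with edge multiplicities. The *block* $(t,v)$ of layer $t$ consists of the $s=\Delta^{D-1}$ cells with $v_t=v$. We number the cells of each block in a fixed way. Every cell carries $\lambda$ unknowns, which form a vector $y_\omega$. We set

$$n=\lambda s|V|,\qquad W=Cs|V|.$$

**The code of a block.** Each block of layer $t$ carries a message of $l_t=\lfloor s\sigma_t/\ln2\rfloor$ bits. We take $\Delta$ so large that $\gamma l_t\ge1$ and $(1+\gamma)l_t\ge s\sigma_t/\ln2$.

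For each message $z$ and each of the $s$ cell numbers $\omega$, draw an independent copy $T_{t,z,\omega}$ of $T_t$. For large $s$, the following holds with positive probability.

**(D)** Suppose that $x_\omega,y_\omega\in\{0,\dots,K\}^\lambda$ and $|x_\omega|\le C_{t-1}$ for all $\omega$, and that the mean of $\mathrm{ex}_t(x_\omega,y_\omega)$ over the block is at most $\zeta C$. Then at most $2^{\gamma l_t}$ messages $z$ satisfy $T_{t,z,\omega}(x_\omega)\le y_\omega$ for all $\omega$.

Indeed, fix the vectors $x_\omega,y_\omega$. The messages qualify independently. By (B) and (6), the expected number that qualify is at most $e^{\Lambda\zeta s}\le e^{\gamma s\sigma_t/2}$. For large $s$ this is at most $2^{\gamma l_t}/(2e)$. So the bound in (D) fails with probability at most $2^{-2^{\gamma l_t}}$, which is doubly exponentially small in $s$. There are only $(K+1)^{2\lambda s}$ choices of the vectors in each layer. We fix maps satisfying (D); they form an object of constant size.

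Let $z$ assign messages to a set $J$ of blocks. Define $x(z)$ as follows. In each cell, start from 0 and apply the maps belonging to the blocks of $J$ that contain the cell, in increasing order of the layers. By (A), all coordinates of $x(z)$ are at most $K$, and

$$x(z|_{J'})\le x(z)\qquad\text{for }J'\subseteq J. \tag{8}$$

**Rows and columns.** Put $Q=3+\max_t2^{l_t}$, and let $\theta_0>0$ be a small constant, fixed below. Starting with $\rho_0=0$, define

$$\rho'_t=1+sD\rho_{t-1},\quad \Gamma_t=\Bigl\lceil\frac{2QD\rho'_t}{\theta_{t-1}}\Bigr\rceil,\quad \rho_t=\Gamma_t\rho'_t,\quad \theta_t=\frac{\theta_{t-1}}{2Q^{QD}}. \tag{9}$$

Let $|V|$ be the least square divisible by all $\Gamma_t$ with $|V|\sum_tl_t\ge(1+\gamma)M$. The blocks then carry $(1+\gamma+o(1))M$ bits in total. By (C) we get $n\log_2\beta\le(1+3\gamma)M$. We identify these bits with the positions of the code $E$ of Lemma 4.3, padded with zeros.

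Arrange the blocks of layer $t$ in an array with $\Gamma_t$ rows and $|V|/\Gamma_t$ columns. Rows and columns are both called *lines*. Colour the possible words on each line by Lemma 4.4. We construct one covering problem for each way of prescribing a colour for every line. The colours have at most $8\gamma|V|\sum_t l_t\le10\gamma M$ bits in total.

**The constraints.** A *local solution* with domain $J$ is an assignment $z$ of messages to the blocks of $J$ such that:

- every line contained in $J$ has its prescribed colour;
- for every clause of the formula, there is a truth assignment $w$ satisfying that clause such that $E(w)$ agrees with $z$ on $J$.

The second condition is decided by linear algebra, by trying each literal of the clause. We impose the following requirement on $y$:

$$\text{every }J\text{ with }|J|\le\theta_0|V|\text{ has a local solution }z\text{ with }x(z)\le y. \tag{10}$$

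For a given $J$, this is a monotone condition on the set $I$ of coordinates in the cells of $J$, and $|I|\le\theta_0n$. For each pattern $y'\in\{0,\dots,K\}^I$ that violates it, write the constraint $\bigvee_{j\in I}(y_j\ge y'_j+1)$, omitting the terms with $y'_j=K$. These constraints are together equivalent to (10). If an empty constraint arises, the problem is infeasible and we discard it.

The construction runs through $\sum_{i\le\theta_0|V|}\binom{D|V|}i$ sets $J$, with $2^{O(\theta_0|V|)}$ assignments and patterns for each. Since $\Gamma_t\ge1/\theta_0$, the row colourings also take time $2^{O(\theta_0|V|)}$. The implied constants do not depend on $\theta_0$, and the column colourings have constant size. We fix $\theta_0$ so small that the total time is at most $2^{\gamma M}$ for large $M$.

**Proof of 1.** Let $w$ satisfy the formula. Take the messages $z=E(w)$ and prescribe their colours. The vector $y=x(z)$ has cost $W$ by (A), and it satisfies (10) by (8).

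**Proof of 2.** Let $y$ satisfy (10) with $|y|\le\alpha W$. We proceed in three steps.

*Step 1: few blocks are overloaded.* Put $f(\omega)=|y_\omega|/C$. For a uniformly random cell, $\mathbb Ef\le\alpha$ and $0\le f\le\lambda\le\Lambda D$. Call a block *overloaded* if the mean of $f$ on it exceeds $\alpha+\zeta/2$. Let $\mu_t$ be the fraction of such blocks in layer $t$, and put $\mu=\sum_t\mu_t$. Let $Y(\omega)$ be the number of overloaded blocks containing $\omega$.

Replace the transition matrix by the averaging projection, one step of the walk at a time. This shows that each joint value of the $D$ indicators in $Y$ has probability within $e^{-2\sqrt D}/2^D$ of its probability under independence. Hoeffding's inequality then gives $\Pr[Y>\mu+D^{3/4}]\le2e^{-2\sqrt D}$. Therefore

$$(\alpha+\zeta/2)\mu\le\mathbb E[fY]\le\alpha(\mu+D^{3/4})+2\Lambda D^2e^{-2\sqrt D},$$

and so

$$\mu=O(D^{3/4}), \tag{11}$$

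with a constant depending only on $\alpha,\Lambda,\gamma$.

*Step 2: most messages can be forced.* A family of local solutions has *level* $\theta$ if every set of at most $\theta|V|$ blocks is contained in the domain of one of its members. Let $\mathcal F_0$ be the family of all local solutions $z$ with $x(z)\le y$. By (10) it has level $\theta_0$.

We construct families $\mathcal F_0\supseteq\mathcal F_1\supseteq\dots\supseteq\mathcal F_D$, where $\mathcal F_t$ has level $\theta_t$. At stage $t$ we also declare some blocks $B$ of layer $t$ *forced*. Each of them receives a message $z^*_B$ and a set $J_B\ni B$ of at most $\rho_t$ blocks such that

$$z\in\mathcal F_t,\quad J_B\subseteq\operatorname{dom}z\quad\Longrightarrow\quad z_B=z^*_B. \tag{12}$$

Let $e_t$ be the fraction of unforced blocks in layer $t$.

Suppose the stages before $t$ are complete. Let $x^*$ be the vector generated by the forced messages of the earlier layers. By (A), the deficit $C_{t-1}-|x^*_\omega|$ is nonnegative, and its mean over all cells is $\sum_{t'<t}c_{t'}e_{t'}$.

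Call a block of layer $t$ *heavy* if it is overloaded or its mean deficit exceeds $\zeta C/2$, and *light* otherwise. By Markov's inequality and (6), the fraction $\pi_t$ of heavy blocks satisfies

$$\pi_t\le\mu_t+\frac{2\Lambda}{\zeta D}\sum_{t'<t}e_{t'}. \tag{13}$$

For a block $B$ of layer $t$, let $J'_B$ consist of $B$ and of the sets $J_{B'}$ of all earlier forced blocks $B'$ that meet $B$. Then $|J'_B|\le\rho'_t$.

If $B$ is light, let $\Sigma_B$ be the set of messages that qualify in (D) for $x^*$ and $y$. It has at most $2^{\gamma l_t}$ elements. If $B$ is heavy, let $\Sigma_B$ contain all messages. By (8) and (12), every $z\in\mathcal F_{t-1}$ whose domain contains $J'_B$ has $z_B\in\Sigma_B$.

Call a line *good* if at most a fraction $\gamma$ of its blocks is heavy. Along a good line of length $r$, the product of the sets $\Sigma_B$ has at most $2^{2\gamma l_tr}$ elements. By Lemma 4.4, at most $Q$ of them have the prescribed colour. We call these the *candidates* of the line. If the domain of $z\in\mathcal F_{t-1}$ contains $J'_B$ for every $B$ on a good line, then $z$ restricts to a candidate of that line.

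We now select a set $\mathcal S$ of good rows, initially empty. Partition the candidates of each good column according to their entries in the rows of $\mathcal S$. As long as adding some good row refines these partitions in more than a fraction $1/D$ of all columns, add that row. Each partition has at most $Q$ classes, so the process stops with $|\mathcal S|\le QD$.

Let $P$ be the union of the sets $J'_B$ over the blocks in the selected rows. By (9), $|P|\le\theta_{t-1}|V|/2$. There are at most $Q^{QD}$ ways to choose one candidate for every selected row. For each choice, consider the members of $\mathcal F_{t-1}$ that agree with it and whose domains contain $P$.

One of these subfamilies has level $\theta_t$. Otherwise, take for each of them a set of at most $\theta_t|V|$ blocks that lies in none of its domains. The union of these sets and $P$ has at most $\theta_{t-1}|V|$ blocks, so it lies in the domain of some member of $\mathcal F_{t-1}$. That member belongs to one of the subfamilies, a contradiction. We take a subfamily of level $\theta_t$ as $\mathcal F_t$.

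Declare a block $B$ forced if its row and its column are good and its row does not refine the partition of its column. Let $J_B$ be the union of the sets $J'_{B'}$ along that column, so that $|J_B|\le\rho_t$. All candidates of the column that agree with the chosen words on the selected rows have the same entry at $B$. Call it $z^*_B$; if there is no such candidate, choose $z^*_B$ arbitrarily. Then (12) holds.

At most a fraction $\pi_t/\gamma$ of the rows is not good, and the same holds for the columns. Hence $e_t\le2\pi_t/\gamma+1/D$. With $A=4\Lambda/(\gamma\zeta)$, inequality (13) gives

$$\sum_{t'\le t}e_{t'}\le\Bigl(1+\frac AD\Bigr)\sum_{t'<t}e_{t'}+\frac{2\mu_t}\gamma+\frac1D .$$

By (11), therefore,

$$\sum_te_t\le\exp(A)\,(1+2\mu/\gamma)=O(D^{3/4}),$$

again with a constant depending only on $\alpha,\Lambda,\gamma$. The lengths $l_t$ differ by a factor of at most $2\Lambda^2$, and there are at most $2M$ bits altogether. So the unforced blocks carry at most $4\Lambda^2M\sum_te_t/D$ bits. For our large $D$ this is at most $\eta M$.

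*Step 3: decoding.* Regard the bits of the unforced blocks as erased, and take the sets $I_i$ of Lemma 4.3. Let $w^*_i$ be the sum modulo 2 of the forced bits in the positions $I_i$.

Fix a clause. Take all blocks $B$ that carry a position of $I_i$ for a variable $i$ of the clause. The union of their sets $J_B$ has $O(k\sqrt M\log M)$ blocks, which is at most $\theta_D|V|$ for large $M$. So it lies in the domain of some $z\in\mathcal F_D$. By (12), $z$ has the forced values in the positions of these sets $I_i$.

Since $z$ is a local solution, it agrees with $E(w)$ for some $w$ that satisfies the clause. Hence $w_i=w_i^*$ for the variables of the clause, and $w^*$ satisfies it. The clause was arbitrary, so $w^*$ satisfies the formula. □

**Proof of Theorems 2.2 and 2.3 (b):** Suppose that an algorithm with a forbidden base $\beta\ge1$ exists. By continuity and Lemma 4.1, respectively Lemma 4.2, there is an admissible pair $(\alpha,\beta')$ with $\alpha>1+\varepsilon$ and $\beta'>\beta$. Choose a rational $\xi\in(0,1)$ with

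$$(1+\varepsilon)(1+\xi)(1-\xi)^{-p}\le\alpha.$$

Apply Theorem 5.1 to this pair. We turn each covering problem into a system (1). Fix rationals $s_0=0<s_1=1<\dots<s_K$ with $\tau\le s_\tau^p\le(1+\xi)\tau$, and use the box $[0,s_K]^n$. For every $j$ write the equation $s_K\wedge x_j=0$. For every constraint (7) write $\lceil\alpha W/\xi^p\rceil$ copies of the equation

$$\max_{j\in I}\bigl(s_K\wedge(x_j+s_K-s_{\tau_j})\bigr)=s_K .$$

Unknowns absent from an equation enter it as $0\wedge x_j$, which changes nothing. For $K=1$ this is a fuzzy system with data in $\{0,1\}$.

Suppose the covering problem has a solution $y$ of cost $W$. The point $x_j=s_{y_j}$ shows that $\Phi^{opt}\le(1+\xi)W$. So every $\varepsilon$-solution $x$ has $\Phi(x)\le(1-\xi)^p\alpha W$. Because of the copies, each constraint then contains an index $j$ with

$$x_j\ge s_{\tau_j}-\xi\ge(1-\xi)s_{\tau_j}.$$

Let $y'_j$ be the largest $\tau$ with $x_j\ge(1-\xi)s_\tau$. Then $y'$ is feasible, and $|y'|\le(1-\xi)^{-p}\Phi(x)\le\alpha W$.

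We run the algorithm on all the systems, and accept if some resulting $y'$ is feasible with cost at most $\alpha W$. By Theorem 5.1 this decides the formula. An algorithm for Hitting Set is applied to the covering problems directly. The total time is

$$2^{\left(\log\beta/\log\beta'+O(\gamma)\right)M},$$

where the implied constant does not depend on $\gamma$ or $k$. For small $\gamma$ this contradicts SETH. Since every acceptance is verified, the argument also applies to randomized algorithms. □

## 6 Algorithm for Calculating an $\varepsilon$-Solution

Put $\varepsilon'=\varepsilon n/(n+1)$, $U_0=(n+1)^2(1+2/\varepsilon)$ and $B=\lceil2U_0\rceil+n+1$.

**Step 1:** Find the greatest $x$ in the box with $R(x)\le\hat b$, if there is one. If it solves (1), return it. Otherwise (1) is insoluble.

**Step 2:** Run through the powers $\mu$ of 2 between $2^{-L^{O(1)}}$ and $2^{L^{O(1)}}$. For each of them, take uniform grids $X_j$ with $2^{L^{O(1)}}$ points, so fine that rounding to the grid changes $\Phi$ by at most $\mu$.

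**Step 3:** For each $\mu$, draw $\lceil2(B+1)(1+1/\varepsilon')^n\rceil$ vectors $q\in\mathbb N^n$ as in Lemma 3.1. Calculate each $y(\mu q)$ by bisection in the grids.

**Step 4:** Return the calculated point with the least value of $\Phi$.

**Proof of Theorem 2.1:** Let (1) be insoluble. Its Chebyshev distance is the value of a linear program with coefficients of polynomial length, obtained by fixing the linear pieces and the maximizing indices at an optimal point. Hence $\Phi^{opt}\ge2^{-L^{O(1)}}$. Both $\Phi$ and its Lipschitz constant on the box are at most $2^{L^{O(1)}}$. So the grids of Step 2 exist, and for one of the values $\mu$ the number $U=\Phi^{opt}/\mu$ lies in $[U_0,2U_0)$.

For this $\mu$, take a grid point $x$ with $\Phi(x)\le\Phi^{opt}+\mu$, and put $\kappa_j=\lceil d_j(x)/\mu\rceil$. Then $|\kappa|\le U+n+1\le B$. By Lemma 3.1, with probability at least $1-e^{-2}$ one of the drawn vectors satisfies

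$$q\ge\kappa,\qquad|q|\le(1+\varepsilon')|\kappa|+n. \tag{14}$$

Theorem 3.1 and $U\ge U_0$ then give

$$\Phi(y(\mu q))-\Phi^{opt}\le\mu(1+2n+\varepsilon'|\kappa|)\le\mu\bigl(\varepsilon'U+(n+1)(2+\varepsilon)\bigr)\le\varepsilon\Phi^{opt}.$$

The time bound follows from $(1+1/\varepsilon')^n\le e(1+1/\varepsilon)^n$.

For the deterministic version, divide $N$ into at most $\lceil\sqrt n\rceil$ groups of size at most $\lceil\sqrt n\rceil$. Since $B=O(n^2)$, only $2^{O(\sqrt n\log n)}$ vectors occur in Lemma 3.1 for one group. For a group of size $r$, greedy covering therefore finds, in time $2^{O(\sqrt n\log n)}$, a list of $n^{O(1)}(1+1/\varepsilon')^r$ vectors that contains a solution of (5) for every $\kappa$ with $|\kappa|\le B$. The product of these lists contains a solution of (14), and we use it in Step 3. □

**Proof of Theorem 2.3 (a):** After Step 1 we may assume that $\rho=(\Phi^{opt})^{1/p}>0$. Fix a rational $\delta>0$ with $(1+\delta)^p\le1+\varepsilon$. By trying polynomially many powers of 2, we obtain $\mu$ with $\delta\rho/(2m)<\mu\le\delta\rho/m$.

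Let $\vartheta_0<\vartheta_1<\dots$ list the numbers $a_{ij}$, $h_j$, $H_j$ and $\hat b_i+l\mu$ for integers $|l|\le2m/\delta+1$. Rounding up to the next of these levels preserves the box and commutes with $R$. At an optimal point it changes each $R_i$ by at most $\mu$. So some $\varepsilon$-solution has all its coordinates among the levels.

Such a point corresponds to a decreasing chain of sets $N_l=\{j:x_j\ge\vartheta_l\}$ with

$$\{j:h_j\ge\vartheta_l\}\subseteq N_l\subseteq\{j:H_j\ge\vartheta_l\}.$$

Up to an additive constant, its error is

$$\sum_{l\ge1}\sum_i\bigl(|\vartheta_l-\hat b_i|^p-|\vartheta_{l-1}-\hat b_i|^p\bigr)\,\mathbf 1[\,a_{ij}\ge\vartheta_l\text{ for some }j\in N_l\,].$$

The $l$-th term depends only on $N_l$, so dynamic programming over the pairs $(l,N_l)$ finds the best chain. At each level, the minima over all supersets are obtained with $n2^n$ comparisons. □

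### Example

Let $p=2$ and $0\le x_1,x_2\le4$, and consider the system

$$\max(x_1,x_2)=0,\qquad 4\wedge2x_1=4,\qquad 6\wedge3x_2=6 .$$

Here $F(x)=\max(x_1,x_2)^2$. The optimal point is $x=(13/7,13/7)$, with $\Phi^{opt}=26/7$ and $d(x)=(169/49,0)$.

On the integer grid, the budget $(0,0)$ gives the greatest subsolution $(0,0)$, whose error is 52. The budget $(4,0)\ge d(x)$ gives first $y_1=2$ and then, at no further cost, $y_2=2$. This point has error $4=\frac{14}{13}\Phi^{opt}$.

## References

[1] Alon N., Edmonds J., Luby M.: Linear time erasure codes with nearly optimal recovery. Proc. FOCS, 1995.

[2] Chlamtáč E., Makarychev Y., Vakilian A.: Approximating Red-Blue Set Cover and Minimum Monotone Satisfying Assignment. arXiv:2302.00213, 2023.

[3] Cover T.M.: Broadcast channels. IEEE Trans. Inform. Theory 18, 1972.

[4] Cuninghame-Green R.A., Cechlárová K.: Residuation in fuzzy algebra and some applications. Fuzzy Sets and Systems 71, 1995.

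[5] Cygan M., Dell H., Lokshtanov D., Marx D., Nederlof J., Okamoto Y., Paturi R., Saurabh S., Wahlström M.: On problems as hard as CNF-SAT. ACM Trans. Algorithms 12, 2016.

[6] Esmer B.C., Kulik A., Marx D., Neuen D., Sharma R.: Faster exponential-time approximation algorithms using approximate monotone local search. Proc. ESA, 2022.

[7] Esmer B.C., Kulik A., Marx D., Neuen D., Sharma R.: Optimally repurposing existing algorithms to obtain exponential-time approximations. Proc. SODA, 2024.

[8] Gopalan P., Guruswami V., Raghavendra P.: List decoding tensor products and interleaved codes. SIAM J. Comput. 40, 2011.

[9] Hemenway B., Ron-Zewi N., Wootters M.: Local list recovery of high-rate tensor codes and applications. Proc. FOCS, 2017.

[10] Hook J.: Linear regression over the max-plus semiring: algorithms and applications. arXiv:1712.03499, 2017.

[11] Hoory S., Linial N., Wigderson A.: Expander graphs and their applications. Bull. Amer. Math. Soc. 43, 2006.

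[12] Impagliazzo R., Paturi R.: On the complexity of k-SAT. J. Comput. System Sci. 62, 2001.

[13] Karthik C.S., Laekhanukit B., Manurangsi P.: On the parameterized complexity of approximating dominating set. J. ACM 66, 2019.

[14] Kopparty S., Saraf S., Yekhanin S.: High-rate codes with sublinear-time decoding. J. ACM 61, 2014.

[15] Li P.: A note on resolving the inconsistency of one-sided max-plus linear equations. Kybernetika 55, 2019, pp. 531–539.

[16] Miltersen P.B., Vinodchandran N.V.: Derandomizing Arthur–Merlin games using hitting sets. Comput. Complexity 14, 2005.

[17] Pedrycz W.: Inverse problem in fuzzy relational equations. Fuzzy Sets and Systems 36, 1990, pp. 277–291.

[18] Tharwat A., Zimmermann K.: Some optimization problems on solubility sets of separable max-min equations and inequalities. Acta Univ. Carolinae Math. Phys. 38, 1997, No. 2, pp. 45–57.

[19] Verdú S.: The exponential distribution in information theory. Problems Inform. Transmission 32, 1996.
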